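\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{corollary}[condition]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nopt}{N^{\mathrm{opt}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal compression of long-range-fast-decay restricted Boltzmann machine states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The long-range-fast-decay (LRFD) states of Pan and Clark are restricted Boltzmann machine (RBM) states with infinitely many hidden nodes of decaying strength. The known bound on the number of nodes needed to approximate them on $L$ spins comes from truncation and can be exponential in $L$. We prove that every LRFD state is approximated to any fixed accuracy by an RBM with $o(L^3)$ hidden nodes, and that the exponent $3$ is optimal. For level decay $n^{-\alpha}$ and no spatial decay, the optimal exponent is $1+1/\alpha$, in place of the earlier $1+3/(2\alpha-1)$. For power-law decays and error $L^{-s}$, with $s\to\infty$ and $s=L^{o(1)}$, the optimal number of nodes is $L^{(1+o(1))\sqrt{s/(2\alpha)}}$. The upper bounds rescale the weak nodes and select among them by vector balancing. The lower bounds hold against all RBMs, with unrestricted complex parameters.
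\end{abstract}

\maketitle

\section{Introduction}

The restricted Boltzmann machine (RBM) is a standard variational wave function for spin systems~\cite{CT}, and its cost is set by its number of hidden nodes. Certain stabilizer states need only linearly many~\cite{Deng}. Superpolynomial lower bounds are known for other targets, under complexity assumptions~\cite{GD} or restrictions on the weights~\cite{Martens,RD}. Recently, a condition on the Walsh expansion of the log-amplitude was shown to give RBMs of polynomial size and bounded connectivity~\cite{Paul}.

Trained RBMs are typically dense, with many weak nodes. To model them, Pan and Clark~\cite{PC} introduced the long-range-fast-decay (LRFD) states. Their main result, Lemma~3 of Ref.~\cite{PC}, bounds the error made by deleting all but the first few levels of nodes. The resulting complexity is polynomial for exponential or power-law level decay. However, its exponent diverges at the border of square summability, and for slower decay the bound is exponential. They left open whether the true complexity is polynomial there. We know of no later improvement of these bounds and of no lower bound for the class.

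In this paper, we compress the weak nodes instead of deleting them, and we determine how far this can go. The steps are as follows.
\begin{enumerate}
\item In Sec.~\ref{sec:upper}, we sharpen the truncation bound and show that truncation can require exponentially many nodes. We then state a compression theorem with much smaller error.
\item In Sec.~\ref{sec:lower}, we give lower bounds that apply to every approximating RBM.
\item In Sec.~\ref{sec:scaling}, we deduce that all LRFD states have polynomial complexity, and we obtain optimal exponents at fixed error and at high precision.
\item In Sec.~\ref{sec:manifolds}, we revise the classification of state manifolds and state what remains open.
\end{enumerate}

Several ingredients come from earlier work. Banaszczyk's vector-balancing theorem~\cite{Ban} was applied to kernel sums by Phillips and Tai~\cite{PT}, and to analytic functions of inner products, through tensor powers, by Karnin and Liberty~\cite{KL}. We follow that idea, using the sub-Gaussian form of the theorem~\cite{BDGL}. Those works produce weighted sums, whereas an RBM has no outer weights, and their uniform error bounds carry a factor of the square root of the dimension. Both obstacles must be removed to reach the optimal exponent. Compression of networks by matching low-order moments or derivatives appears in Refs.~\cite{Wang1,Wang2}. Our use of Newton's identities is the method of $h$-sums~\cite{DKC,Chunaev}, and our lower bounds use sign-pattern counting~\cite{Warren,GJ}.

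\section{The restricted Boltzmann machine ansatz and its compression}

Consider $L\ge2$ spins $\sigma_j=\pm1$ on a ring, and set $\sigma_0=1$. An RBM with $N$ hidden nodes has amplitudes
\begin{equation}\label{eq:rbm}
\phi(\sigma)=\exp\Big(\sum_{j=0}^{L}a_j\sigma_j\Big)\prod_{k=1}^{N}\cosh\theta_k(\sigma),\qquad
\theta_k(\sigma)=\sum_{j=0}^{L}W_{j,k}\sigma_j .
\end{equation}
All parameters are complex. Here $W_{0,k}$ is the hidden bias and $a_0$ fixes an overall factor. We identify a node with its affine form $\theta$ and write $\|\theta\|_1=\sum_{j=0}^L|W_j|$. A node $\theta=0$ has no effect.

As in Ref.~\cite{PC}, the error between nonzero vectors is $\eps(\Psi,\Phi)=\|\tilde\Psi-\tilde\Phi\|^2$, where the tilde denotes normalization. Expectation values of any observable $\hat B$ differ by at most $2\|\hat B\|\sqrt{\eps}$. Our upper bounds therefore also control the second error measure of Ref.~\cite{PC}, which concerns Pauli strings.

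\subsection{Long-range-fast-decay RBMs}

Fix an integer $n_s\ge0$ and nonnegative nonincreasing functions $\lambda(n)$ and $\mu(r)$, all independent of $L$, with $\sum_n\lambda^2(n)<\infty$ and $\mu(0)>0$. An LRFD state has the form~\eqref{eq:rbm} with infinitely many nodes, arranged in levels $n=1,2,\dots$ of $L$ nodes each. The $a_j$ and the first $n_s$ levels are arbitrary. Each later level contains one node for each center $j_c\in\{1,\dots,L\}$, where the center is a site at which the node's weight has the largest modulus. These nodes obey two conditions, in which $|j-j_c|$ is the distance on the ring.

\begin{condition}[\textit{weights}]
At level $n>n_s$, both $|\re W_j|$ and $|\im W_j|$ are at most $\lambda(n)\mu(|j-j_c|)$ for $1\le j\le L$.
\end{condition}

\begin{condition}[\textit{biases}]
At level $n>n_s$, both $|\re W_0|$ and $|\im W_0|$ are at most $\lambda(n)\mu(0)$.
\end{condition}

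Reference~\cite{PC} writes $\tilde k$ for $n$ and proves that the infinite product converges. It allows separate decay factors for real and imaginary parts, and taking their maximum reduces to the form above. Let $\cS_L$ be the set of nonzero LRFD states with the given $\lambda$, $\mu$ and $n_s$. Define
\begin{equation}
P(m)=\sum_{n>m}\lambda^2(n),\qquad
Q=\Big(\sum_{r=0}^{\lfloor L/2\rfloor}\mu(r)\Big)^2,\qquad
\bar Q=\frac{L+1}{2}\sum_{r=0}^{\lfloor L/2\rfloor}\mu^2(r).
\end{equation}

The \textit{complexity} $\Nopt(L,\eps)$ is the least $N$ such that every state of $\cS_L$ is approximated with error at most $\eps$ by some RBM with $N$ hidden nodes. Similarly, $\eps^{\mathrm{opt}}(L,N)=\sup_{\Psi\in\cS_L}\inf_\Phi\eps(\Psi,\Phi)$, where $\Phi$ ranges over RBMs with at most $N$ hidden nodes.

The letters $c$ and $C$ denote positive absolute constants. Constants implicit in asymptotic notation may depend on $\lambda$, $\mu$, $n_s$ and any parameter declared fixed. The symbol $\tilde O$ hides powers of $\ln(L/\eps)$.

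\subsection{Effects of truncation and compression for fixed system sizes}\label{sec:upper}

Put $y=LQP(m)$. Lemma~3 of Ref.~\cite{PC} bounds the error of truncation after $m$ levels by $O(y)$, and the authors note that this is not tight. The following lemma, proved in Appendix~\ref{app:trunc}, gives the right order for bounded $Q$.

\begin{lemma}[\textit{truncation errors}]\label{lem:trunc}
For $\Psi\in\cS_L$ and $m\ge n_s$, truncation after $m$ levels has error at most $1024\,y^2$. If $n_s\ge1$, some $\Psi\in\cS_L$ has truncation errors $\Theta(\min\{1,LP(m)\}^2)$ for all $m\ge n_s$.
\end{lemma}

When $P(m)=\Theta(1/\ln m)$, truncation can therefore need $e^{\Omega(L)}$ levels to reach a small fixed error. Our main upper bound avoids this.

\begin{theorem}[\textit{upper bounds on compression errors}]\label{thm:upper}
Let $(G,\cQ)$ be either $(L,Q)$ or $(1,\bar Q)$. Let $m\ge\max\{1,n_s\}$ be an integer, and let $x>0$ satisfy
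\begin{equation}\label{eq:x}
16\,\cQ\,P(m)/m\le x\le 1/2 .
\end{equation}
Then the following hold for every $\Psi\in\cS_L$.

(a) There is an RBM $\Phi$ with at most $4mL$ hidden nodes, each a complex multiple of a node of $\Psi$, such that
\[
\eps(\Psi,\Phi)\le CGx^2 .
\]

(b) For every integer $q\ge2$, there is an RBM $\Phi$ with at most $C^q(mL+L^{2q-3})\ln(mL/x)$ hidden nodes such that
\[
\eps(\Psi,\Phi)\le CGx^{2q}.
\]
\end{theorem}

With the pair $(L,Q)$, part (a) gives error $O(y^2/(Lm^2))$ from $4m$ levels. The pair $(1,\bar Q)$ saves a further factor $L$ when $\mu$ decays slowly. The quantity that matters is now $P(m)/m$, which is $o(1/m)$ however slowly $P$ tends to zero.

The proof is given in Appendix~\ref{app:upper}. Its idea is that $\ln\cosh\theta$, for a weak node, is exactly a positive mixture of the same function of stronger complex multiples of $\theta$, with small total mass. The infinite tail thus becomes a fractional RBM of mass at most $mL$. Vector balancing rounds it to an ordinary RBM. Averaging the rounding error over the Born distribution of $\Psi$ avoids a union bound over spin configurations. For part (b), extra nodes cancel the low-degree terms of that error.

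\subsection{Lower bounds for arbitrary RBMs}\label{sec:lower}

Let $T(m)=L\lambda(m)\mu(\lfloor L/2\rfloor)$. A node at level $m$ can spread a total weight $T(m)$ evenly over the ring.

\begin{theorem}[\textit{lower bounds on complexity}]\label{thm:lower}
Assume $m>n_s\ge1$.

(a) Let $R$ be an integer with $1\le R\le L/2$. If $(m-n_s)L\ge2^{R+1}$ and $T(m)\ge16R$, then
\[
\Nopt(L,1/4)+1\ge c\,2^R/R^2 .
\]

(b) Let $d\ge2$ be even, and let $R\ge2$ be a power of two with $dR\le L$. If $(m-n_s)L\ge18d\,2^dR^{d-1}\log_2R$ and $0<t\le\min\{1,T(m)\}$, then
\[
\Nopt\Big(L,\frac{(t/10)^{2d}}{9R}\Big)+1\ge\frac{c\,R^{d-1}}{d^2\ln R}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. One unconstrained level locks the spins into blocks. Small weights add up coherently within a block, so weak nodes act strongly on the block spins. At the same time, each node of a competing RBM is left with one effective weight per block, which makes a counting argument nearly lossless.

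\subsection{Scaling of complexity}\label{sec:scaling}

The two corollaries below are derived in Appendix~\ref{app:scaling}.

\begin{corollary}[\textit{all LRFD states}]\label{cor:all}
For all admissible $\lambda$, $\mu$, $n_s$ and $0<\eps\le1$,
\[
\Nopt(L,\eps)=O(L^3\eps^{-1/2}),
\]
and $\Nopt(L,\eps)=o(L^3)$ for fixed $\eps$. If $Q$ is bounded, then $\Nopt(L,\eps)=\tilde O(L^{5/4}\eps^{-1/4})$. The exponent $3$ is optimal: for $\mu\equiv1$, $\lambda(n)=n^{-1/2}/\ln(n+1)$ and $n_s\ge1$,
\[
\Nopt(L,1/4)=\Omega(L^3/\ln^6L).
\]
\end{corollary}

\begin{corollary}[\textit{power-law decays}]\label{cor:power}
Let $\lambda(n)=\Theta(n^{-\alpha})$ and $\mu(r)=\Theta((1+r)^{-\beta})$, with $\alpha>1/2$, $\beta\ge0$ and $n_s\ge1$. The following hold as $L\to\infty$.

(i) \textit{Fixed error.} If $\beta<1/2$ and $0<\eps\le1/4$ is fixed, then
\[
\Omega\Big(\frac{L^{1+(1-\beta)/\alpha}}{(\ln L)^{2+1/\alpha}}\Big)\le\Nopt(L,\eps)\le O\big(L^{1+(1-\beta)/\alpha}\big).
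\]

(ii) \textit{Polynomial size.} Let $\beta\le1$. Fix $\nu$, not an odd integer, with $\delta:=\alpha(\nu-1)-(1-\beta)>0$. Let $d$ be the even integer with $d-3<\nu<d-1$. Then
\[
L^{-2d\delta-1}\le\eps^{\mathrm{opt}}(L,L^\nu)\le G\,L^{-2d\delta+o(1)},
\]
where $G=1$ for $\beta\le1/2$ and $G=L$ otherwise.

(iii) \textit{High precision.} For every $\beta\ge0$, if $s\to\infty$ and $s=L^{o(1)}$, then
\[
\Nopt(L,L^{-s})=L^{(1+o(1))\sqrt{s/(2\alpha)}} .
\]
\end{corollary}

In regime (iii), the exponent obtained in Ref.~\cite{PC} grows linearly in $s$, while the optimal one grows as $\sqrt s$. Table~\ref{table} compares upper bounds for the manifolds listed there. For the three manifolds with exponential level decay, we do not improve the order $O(L\ln(L/\eps))$.

\begin{table}[h]
\caption{\label{table}Number of hidden nodes sufficient for error $\eps$. The manifold labels are those of Ref.~\cite{PC}. The last column is Eq.~\eqref{eq:Nq} with $q=2$. At fixed $\eps\le1/4$, the power of $L$ in the second row is optimal.}
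\begin{ruledtabular}
\begin{tabular}{lllll}
Manifold & Spatial decay & Level decay & Ref.~\cite{PC} & This work\\
\colrule
$S_2^{(2)},S_2^{(4)}$ & $Q=O(\ln^2L)$ & $\lambda=n^{-\alpha}$ & $\tilde O(L(L/\eps)^{1/(2\alpha-1)})$ & $\tilde O(L(L/\eps)^{1/(8\alpha)})$\\
$S_2^{(6)}$ & $\mu\to\mu_\infty>0$ & $\lambda=n^{-\alpha}$ & $O(L(L^3/\eps)^{1/(2\alpha-1)})$ & $\tilde O(L^{1+1/\alpha}\eps^{-1/(8\alpha)})$\\
$S_2^{(7)}$ & $Q=O(1)$ & $P(m)=O(1/\ln m)$ & $Le^{O(L/\eps)}$ & $\tilde O(L(L/\eps)^{1/4})$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{State manifolds and complexity classification}\label{sec:manifolds}

Reference~\cite{PC} denotes the LRFD states by $S_2$ and the states of polynomial RBM complexity by $S_3$, and it places six subfamilies of $S_2$ inside $S_3$. With complexity measured by the best approximating RBM, Corollary~\ref{cor:all} gives the full inclusion
\[
S_2\subseteq S_3 .
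\]
By Lemma~\ref{lem:trunc}, this inclusion fails if only truncations are admitted as approximations.

Pan and Clark conjecture that many ground states are LRFD states or variants of them. We do not address that conjecture. For LRFD ground states, however, efficiency now follows with no further assumption on the rate of decay. As an illustration, suppose that their fit $\alpha\approx1.232$ for the XXZ chain persists at large $L$. The exponent of $L$ at fixed error then drops from about $3.05$ to $1.81$ in $S_2^{(6)}$, and from about $1.68$ to $1.10$ in $S_2^{(2)}$.

Some gaps remain. We have not determined the optimal exponent at fixed error for $\beta>1/2$. The two bounds in Corollary~\ref{cor:power}(ii) differ by a factor $L^{1+o(1)}$ or $L^{2+o(1)}$. Our lower bounds concern the state-vector error in the worst case over $\cS_L$. Neither the hard states nor the compressed RBMs need be translationally invariant.

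\section{Summary}

Rescaling and selecting the weak nodes of an LRFD state always yields an RBM of polynomial size, even where truncation needs exponential size. At fixed error, the worst-case exponent over the class is exactly $3$. It is $1+(1-\beta)/\alpha$ for power-law decays with $\beta<1/2$. At high precision, $\ln\Nopt$ is asymptotic to $\sqrt{\ln L\,\ln(1/\eps)/(2\alpha)}$ for every power-law spatial decay.

\appendix

\section{Proof of the bounds on truncation errors}\label{app:trunc}

We first record four facts that are used throughout.

\textit{Errors.} If $\phi(\sigma)=\psi(\sigma)e^{X(\sigma)}$, then the inequality $\|\tilde\Psi-\tilde\Phi\|\le2\|\Psi-\Phi\|/\|\Psi\|$ gives
\begin{equation}\label{eq:born}
\eps(\Psi,\Phi)\le4\sum_\sigma|\tilde\psi(\sigma)|^2\,|e^{X(\sigma)}-1|^2 .
\end{equation}

\textit{Taylor coefficients.} Write $f(z)=\ln\cosh z=\sum_{r\ge1}f_rz^{2r}$ for $|z|<\pi/2$. The product formula for $\cosh$ gives $|f_r|=r^{-1}(2/\pi)^{2r}\sum_{k\ge0}(2k+1)^{-2r}$. Hence
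\begin{equation}\label{eq:coef}
r^{-1}(2/\pi)^{2r}\le|f_r|\le\tfrac12,\qquad |f(z)|\le|z|^2\quad\text{for }|z|^2\le\tfrac12 .
\end{equation}

\textit{Node norms.} For a probability vector $\rho$ on $\{0,\dots,L\}$, put $\|\theta\|_\rho^2=\sum_j|W_j|^2/\rho_j$, with $0/0=0$. The Cauchy--Schwarz inequality gives $|\theta(\sigma)|\le\|\theta\|_1\le\|\theta\|_\rho$. We divide the nodes beyond level $n_s$ into $G$ groups, each with its own $\rho$, so that
\begin{equation}\label{eq:norm}
\|\theta\|_\rho^2\le8\cQ\lambda^2(n)\quad\text{at level }n .
\end{equation}
To do so, set $\mu_0=\mu(0)$ and $\mu_j=\mu(|j-j_c|)$ for $j\ge1$. Each distance occurs at most twice in this list, and $|W_j|^2\le2\lambda^2(n)\mu_j^2$. For $(G,\cQ)=(L,Q)$, group the nodes by center and take $\rho_j\propto\mu_j$. Then $\|\theta\|_\rho^2\le2\lambda^2(\sum_j\mu_j)^2\le8Q\lambda^2$. For $(G,\cQ)=(1,\bar Q)$, take one group and uniform $\rho$. Then $\|\theta\|_\rho^2\le2\lambda^2(L+1)\sum_j\mu_j^2\le8\bar Q\lambda^2$.

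\textit{Locking.} Nodes with imaginary weights can impose constraints, as in Ref.~\cite{Deng}. For $0\le j,j'\le L$,
\begin{equation}\label{eq:lock}
\cosh\big(i\pi(\sigma_j-\sigma_{j'})/4\big)=\begin{cases}1,&\sigma_j=\sigma_{j'},\\0,&\sigma_j\ne\sigma_{j'}.\end{cases}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Since $\eps\le4$ always, we may assume $y\le1/16$. By Eq.~\eqref{eq:norm}, the deleted nodes satisfy $\sum_k|\theta_k(\sigma)|^2\le8y\le1/2$. Truncation thus multiplies $\psi$ by $e^X$ with $|X|\le8y$, so $|e^X-1|\le16y$. Equation~\eqref{eq:born} gives the upper bound.

For the example, lock all spins together with $L-1$ nodes in the first level, and set the other unconstrained nodes to zero. At level $n>n_s$, use the nodes $\lambda(n)\mu(0)(1+\sigma_{j_c})$. Choose $a_1$ so that the all-up and all-down amplitudes are equal. Truncation leaves the second unchanged and multiplies the first by $e^{-\Delta}$, where
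\[
\Delta=L\sum_{n>m}\ln\cosh\big(2\lambda(n)\mu(0)\big)=\Theta(LP(m)).
\]
The angle between the two states is $\pi/4-\arctan e^{-\Delta}=\Theta(\min\{1,\Delta\})$.
\end{proof}

\section{Proof of the upper bounds on compression errors}\label{app:upper}

We use the following result of Bansal, Dadush, Garg and Lovett. It is Theorem~1.3 in the arXiv version of Ref.~\cite{BDGL}, rescaled from $\{\pm1\}$ to $\{0,1\}$.

\begin{lemma}[\textit{sub-Gaussian rounding}~\cite{BDGL}]\label{lem:gs}
Given finitely many vectors $w_i$ of norm at most $1$ in a real Euclidean space and numbers $p_i\in[0,1]$, there are random variables $\omega_i\in\{0,1\}$ such that, for every vector $b$,
\[
\E\exp\Big\langle b,\sum_i(\omega_i-p_i)w_i\Big\rangle\le e^{5\|b\|^2}.
\]
\end{lemma}

Projecting onto the span of the $w_i$ extends the statement to any real Hilbert space. The next lemma is needed for part (b) of both theorems.

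\begin{lemma}[\textit{products from weak nodes}]\label{lem:prod}
Let $d\ge2$ be even, $K\ge d$ an integer, and $0<t\le1$. Let $\ell_1,\dots,\ell_d$ be complex affine forms with $\|\ell_a\|_1\le t/10$. There are $2^dK$ nodes, each of the form $\theta_k=\zeta\sum_a\pm\ell_a$ with $|\zeta|\le5/d$, such that for all $\sigma$
\[
\Big|\sum_kf(\theta_k)-\ell_1\cdots\ell_d\Big|\le2^{d-K}t^d .
\]
\end{lemma}

\begin{proof}
For $\eta\in\{\pm1\}^d$, put $z_\eta=\frac{10}{dt}\sum_a\eta_a\ell_a$, so that $|z_\eta|\le1$. The polarization identity reads
\[
\ell_1\cdots\ell_d=\sum_\eta\kappa_\eta z_\eta^d,\qquad
\kappa_\eta=\frac{\eta_1\cdots\eta_d}{2^dd!}\Big(\frac{dt}{10}\Big)^d .
\]
Fix $\eta$. Set $s_{d/2}=\kappa_\eta/f_{d/2}$, and set $s_r=0$ for the other $r\le K$. By Eq.~\eqref{eq:coef}, $d!\ge(d/e)^d$ and $d/2\le1.4^d$,
\[
|s_{d/2}|\le\tfrac d2(\pi et/40)^d\le(0.3t)^d .
\]
Thus $|s_r|\le A^r$ with $A=0.09t^2$.

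Define $e_0=1$ and $re_r=\sum_{l=1}^r(-1)^{l-1}e_{r-l}s_l$. By induction, $|e_r|\le A^r$. By Newton's identities, the roots $y_1,\dots,y_K$ of $\sum_{r=0}^K(-1)^re_ry^{K-r}$ satisfy $\sum_ly_l^r=s_r$ for $1\le r\le K$. The leading term of this polynomial dominates when $|y|\ge2A$, so $|y_l|\le t^2/4$.

Take the nodes $\sqrt{y_l}\,z_\eta$, which have the required form. The Taylor terms of $\sum_lf(\sqrt{y_l}\,z_\eta)$ with $r\le K$ add up to $\kappa_\eta z_\eta^d$. The remainder is at most $\frac K2\sum_{r>K}(t^2/4)^r\le2^{-K}t^d$. Summing over $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat part (a) as the case $q=1$. Put $V=Gx^{2q}$. We may assume $V\le1$, since otherwise any truncation has error at most $4V$. Keep the $a_j$ and the first $2m$ levels of $\Psi$. Call the remaining nonzero nodes the tail.

\textit{Step 1: the tail as a fractional RBM.} For $n>2m$, monotonicity gives $\lambda^2(n)\le P(m)/m$. By Eqs.~\eqref{eq:x} and~\eqref{eq:norm}, each tail node has $A:=x/\|\theta\|_\rho^2\ge2$. Consider the shifted Poisson kernel
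\[
h_A(\varphi)=\frac2A+2\sum_{r\ge1}A^{-r}\cos r\varphi .
\]
It is nonnegative, because $\re\frac z{1-z}\ge-\frac{|z|}{1+|z|}$ for $|z|<1$. Its mean over $[0,2\pi]$ is $2/A$, and the mean of $A^re^{ir\varphi}h_A(\varphi)$ is $1$ for every $r\ge1$. Termwise integration gives the exact identity
\begin{equation}\label{eq:mix}
f(\theta(\sigma))=\int_0^{2\pi}f\big(\sqrt A\,e^{i\varphi/2}\theta(\sigma)\big)\,h_A(\varphi)\,\frac{d\varphi}{2\pi}.
\end{equation}
Every node on the right has squared norm $x$. Summed over the tail, the mass of the mixing measures is
\[
\sum_k\frac{2\|\theta_k\|_\rho^2}{x}\le\frac{16L\cQ P(m)}{x}\le mL .
\]

Functions of $\sigma$ form a finite-dimensional space, in which the mean of a bounded random vector lies in the convex hull of its range. Apply this within each group, and split any coefficient larger than $1$. We obtain finitely many nodes $\vartheta_i$ and numbers $p_i\in[0,1]$ with
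\begin{equation}\label{eq:frac}
\sum_{k\in\text{tail}}f(\theta_k)=\sum_ip_if(\vartheta_i),\qquad \sum_ip_i\le mL .
\end{equation}
Each $\vartheta_i$ is a multiple of a tail node, belongs to that node's group, and has $\|\vartheta_i\|_\rho^2=x$.

\textit{Step 2: rounding.} Fix a group. Write $\vartheta_i(\sigma)=u_i\cdot s$, where $u_i$ has entries $W_j/\sqrt{\rho_j}$ and $s$ has entries $\sqrt{\rho_j}\,\sigma_j$. Then $\|u_i\|^2=x$ and $s$ is a real unit vector. Define
\[
v_i=\bigoplus_{r\ge q}2^{(r-q+1)/2}f_r\,u_i^{\otimes2r},\qquad
b(\sigma)=\bigoplus_{r\ge q}2^{-(r-q+1)/2}s^{\otimes2r}.
\]
The vector $b(\sigma)$ is real and has norm $1$. Moreover,
\[
v_i\cdot b(\sigma)=\sum_{r\ge q}f_r\vartheta_i(\sigma)^{2r},\qquad
\|v_i\|^2\le\frac{x^{2q}}{2(1-2x^2)}\le x^{2q}.
\]
Apply Lemma~\ref{lem:gs}, independently in each group, to
\[
w_i=2^{-1/2}\big(x^{-q}\re v_i,\ x^{-q}\im v_i,\ 1\big).
\]
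Put $X(\sigma)=\sum_i(\omega_i-p_i)\sum_{r\ge q}f_r\vartheta_i(\sigma)^{2r}$, with the sum over all groups. For every $\sigma$ and every real $t$,
\[
\E e^{t\re X(\sigma)}\le e^{10Vt^2},\qquad \E e^{t\im X(\sigma)}\le e^{10Vt^2}.
\]
These sub-Gaussian bounds imply $\E|X|^4\le CV^2$. Since $|e^X-1|\le|X|\max\{1,e^{\re X}\}$ and $V\le1$,
\[
\E|e^{X(\sigma)}-1|^2\le(\E|X|^4)^{1/2}\big(1+\E e^{4\re X}\big)^{1/2}\le C_1V
\]
for an absolute constant $C_1$. The last coordinate of the $w_i$ shows that $\sum_i(\omega_i-p_i)$ obeys a bound of the same type, so it has mean zero.

By Markov's inequality, the two conditions
\begin{equation}\label{eq:good}
\sum_i\omega_i\le2mL,\qquad \sum_\sigma|\tilde\psi(\sigma)|^2|e^{X(\sigma)}-1|^2\le3C_1V
\end{equation}
fail with probabilities at most $1/2$ and $1/3$, respectively. Fix an outcome satisfying both, and replace the tail by the nodes $\vartheta_i$ with $\omega_i=1$. The resulting RBM has at most $4mL$ nodes. By Eq.~\eqref{eq:frac}, its amplitude is $\psi e^{X-Y}$, where
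\[
Y=\sum_i(p_i-\omega_i)\sum_{1\le r<q}f_r\vartheta_i^{2r}.
\]
For $q=1$ we have $Y=0$, and Eqs.~\eqref{eq:born} and~\eqref{eq:good} prove part (a).

\textit{Step 3: cancelling $Y$.} Let $q\ge2$ and $d=2q-2$. On spin configurations, $Y$ is a multilinear polynomial of degree at most $d$. The moduli of its coefficients sum to at most $3mL\sum_{r\ge1}x^r/2\le2mL$. Hence
\[
Y=\sum_{|J|\le d-1}\ell_J\prod_{j\in J}\sigma_j,\qquad \sum_J\|\ell_J\|_1\le2mL,
\]
where $J\subseteq\{1,\dots,L\}$ and the $\ell_J$ are affine. Split the term $J$ into $\lceil10^d\|\ell_J\|_1\rceil$ equal pieces. There are at most $M=(2L)^{d-1}+2\cdot10^dmL$ pieces in all.

Each piece is a product of $d$ affine forms with $\|\cdot\|_1\le1/10$. Indeed, take $\sigma_j/10$ for $j\in J$, pad to $d-1$ factors with the constant $1/10$, and let the last factor be $10^{d-1}$ times the piece of $\ell_J$. Apply Lemma~\ref{lem:prod} to every piece, with $t=1$ and
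\[
K=\lceil d+\log_2(M/x^q)\rceil\le Cq\ln(mL/x).
\]
This adds at most $2^dKM$ nodes, so the total is within the stated bound. The amplitude becomes $\psi e^{X+Z}$ with $|Z|\le x^q\le1/2$. Finally, $|e^{X+Z}-1|\le2|e^X-1|+2x^q$, and Eqs.~\eqref{eq:born} and~\eqref{eq:good} prove part (b).
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

We use Warren's theorem~\cite{Warren} in the form given in Ref.~\cite{GJ}. If $D\ge v$, then $D$ real polynomials of degree at most $p\ge1$ in $v$ variables take at most $(8epD/v)^v$ sign patterns in $\{-1,0,1\}^D$.

\begin{lemma}[\textit{counting}]\label{lem:count}
Let $\Lambda_1,\dots,\Lambda_D$, with $D\ge2$, be linear functionals on the complex functions of $u$ spins. Suppose that for at least half of all $\xi\in\{\pm1\}^D$, some RBM $\phi$ on these spins with $N$ hidden nodes satisfies $\sum_l|\Lambda_l\phi-\xi_l|^2\le D/4$. Then $(N+1)(u+1)\ge cD/\ln D$.
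\end{lemma}

\begin{proof}
Since $\cosh\theta=e^{-\theta}(1+e^{2\theta})/2$, every such RBM can be written as
\[
\phi(\tau)=A_0\prod_{j:\tau_j=1}A_j\ \prod_{k=1}^N\Big(1+B_{0k}\prod_{j:\tau_j=1}B_{jk}\Big).
\]
This is multilinear in $p=(N+1)(u+1)$ complex variables. Each $\re\Lambda_l\phi$ is therefore a real polynomial of degree at most $p$ in $2p$ real variables. If $2p>D$, the claim holds. Otherwise there are at most $(4eD)^{2p}$ sign patterns.

The pattern of an RBM that serves $\xi$ differs from $\xi$ in at most $D/4$ places. One pattern thus serves at most $\sum_{l\le D/4}\binom Dl\le2^{0.82D}$ vectors $\xi$. Hence $2^{D-1}\le2^{0.82D}(4eD)^{2p}$, which together with $p\ge1$ gives the claim.
\end{proof}

Both parts of Theorem~\ref{thm:lower} use the following setup. Partition the sites into blocks and lock each block with the nodes~\eqref{eq:lock}. One block may also be pinned to $\sigma_0=1$. This takes at most $L$ nodes, which we place in the first level. The state $\psi$ is then a function of the free block spins $\tau$. Let $\|\cdot\|_2$ be the $L^2$ norm for uniformly random $\tau$.

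Suppose that an RBM with $N$ nodes approximates $\Psi$ with error at most $\eps$. Rescale it to the norm of $\Psi$ and restrict it to the locked configurations. The result is an RBM $\phi$ in the block spins, with $N$ nodes, such that
\begin{equation}\label{eq:restrict}
\|\phi-\psi\|_2\le\sqrt\eps\,\|\psi\|_2 .
\end{equation}

We also fix a set $U$ of at least $L/2$ sites. Call a node \textit{admissible} if it has zero bias, all its weights have modulus at most $T(m)/L$, and the largest modulus is attained at every site of $U$. Such a node satisfies Conditions~1 and~2 at any level $n_s<n\le m$, with any center in $U$. There is therefore room for $(m-n_s)L/2$ admissible nodes. All unused nodes are set to zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $R$ blocks of $B=\lfloor L/(2R)\rfloor\ge L/(4R)$ sites each. Pin the remaining sites and let them form $U$. We show that every function $\xi:\{\pm1\}^R\to\{\pm1\}$ arises from a state of $\cS_L$.

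Let $\chi_S=\prod_{j\in S}\tau_j$ and expand $\xi=\sum_S\hat\xi_S\chi_S$. Since $\xi=ie^{-i\pi\xi/2}$, the function $\xi$ is proportional to $\prod_{S\ne\emptyset}e^{i\gamma_S\chi_S}$, where $\gamma_S=-\pi\hat\xi_S/2$. If $\hat\xi_S\in\{0,\pm1\}$, the factor is proportional to $1$ or $\chi_S$, and the $a_j$ absorb it. Otherwise, $\hat\xi_S\in2^{-R}\mathbb Z\cap(-1,1)$ gives $2^{-R}\le|\tan\gamma_S|\le2^R$.

Each remaining factor needs a single node, a known construction (see, e.g., Lemma~IV.3 of Ref.~\cite{Paul}). Put
\[
\theta_S=b_S-\frac{i\pi}4\sum_{j\in S}\tau_j,\qquad e^{2b_S}=i^{|S|+1}\tan\gamma_S .
\]
Then $e^{2\theta_S}=i\chi_S\tan\gamma_S$, so $e^{i\gamma_S\chi_S}=2\cos\gamma_S\,e^{\theta_S}\cosh\theta_S$. The $a_j$ absorb everything except $\cosh\theta_S$.

The number $b_S$ is determined modulo $i\pi$. Choose $\pi R\le\im b_S<\pi R+\pi$, so that $\pi R\le|b_S|\le8R$. Realize $\theta_S$ with weight $b_S/|U|$ on each site of $U$ and weight $-i\pi/(4B)$ on each site of the blocks in $S$. The first modulus lies between $\pi R/L$ and $16R/L$, and the second is at most $\pi R/L$. The node is therefore admissible. There are fewer than $2^R\le(m-n_s)L/2$ such nodes, so they fit.

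Now apply Eq.~\eqref{eq:restrict} with $\eps=1/4$, and Lemma~\ref{lem:count} with $u=R$ and the $D=2^R$ point evaluations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $dR$ blocks of $B=\lfloor L/(dR)\rfloor$ sites, and let $U$ be their union, so that $|U|=dRB\ge L/2$. Pin any leftover sites. Arrange the block spins into vectors $\tau_1,\dots,\tau_d\in\{\pm1\}^R$.

Let $h_1,\dots,h_R\in\{\pm1\}^R$ be the rows of a Hadamard matrix. For $I=(i_1,\dots,i_{d-1})\in\{1,\dots,R\}^{d-1}$ and $1\le j\le R$, define
\[
g_{I,j}(\tau)=\tau_{d,j}\prod_{a=1}^{d-1}\frac{h_{i_a}\cdot\tau_a}{\sqrt R}.
\]
These $D=R^d$ real functions are orthonormal and have mean zero. Since $\sum_i(h_i\cdot\tau_a)^2=R^2$, they satisfy $\sum_{I,j}g_{I,j}^2=D$ at every point. For $\xi\in\{\pm1\}^D$, put
\[
F_\xi=\sum_{I,j}\xi_{I,j}g_{I,j},\qquad
\gamma=(t/10)^dR^{-(d+1)/2},\qquad
\Gamma=\gamma\sqrt D=\frac{(t/10)^d}{\sqrt R}\le\frac1{100}.
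\]

For each $I$, take the forms
\[
\ell_a=\frac{t}{10R}\,h_{i_a}\cdot\tau_a\quad(a<d),\qquad
\ell_d=\frac{it}{10R}\sum_j\xi_{I,j}\tau_{d,j},
\]
with each block spin written as the average of its $B$ sites. They have $\|\ell_a\|_1=t/10$, and their product is $i\gamma\sum_j\xi_{I,j}g_{I,j}$. Apply Lemma~\ref{lem:prod} with $K=9d\log_2R$.

Each resulting node has zero bias and is supported on $U$. Its weights there have a common modulus, which is at most $t/(2dRB)\le t/L$. The nodes are thus admissible, and there are $2^dKR^{d-1}\le(m-n_s)L/2$ of them. We obtain a state of $\cS_L$ with
\[
\psi_\xi=e^{i\gamma F_\xi+Z},\qquad |Z|\le R^{d-1}2^dR^{-9d}t^d\le\Gamma/100 .
\]
The last step uses $R^{8d}\ge256^d\ge100\cdot20^d$.

For uniformly random $\xi$, we have $\E F_\xi(\tau)^4\le3D^2$ at every $\tau$. At least half of all $\xi$ therefore satisfy $\|F_\xi^2\|_2\le\sqrt6\,D$. For these, the inequality $|e^{iz}-1-iz|\le z^2/2$ for real $z$ gives
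\[
\|\psi_\xi-1-i\gamma F_\xi\|_2\le\frac{\sqrt6}2\Gamma^2+\frac\Gamma{50}\le\frac\Gamma{20}.
\]
The error in the statement is $\Gamma^2/9$, and $\|\psi_\xi\|_2\le1.01$. By Eq.~\eqref{eq:restrict}, an RBM achieving that error yields $\phi$ with $\|\phi-1-i\gamma F_\xi\|_2\le\Gamma/2$. Bessel's inequality then gives
\[
\sum_{I,j}\Big|\frac{\langle g_{I,j},\phi\rangle}{i\gamma}-\xi_{I,j}\Big|^2\le\frac{\Gamma^2}{4\gamma^2}=\frac D4 .
\]
Lemma~\ref{lem:count}, with $u=dR$, completes the proof.
\end{proof}

\section{Proof of the scaling laws}\label{app:scaling}

Suppose $P(m)/m=O(m^{-2\alpha})$. This holds with $\alpha=1/2$ for every admissible $\lambda$, and with $\alpha>1/2$ when $\lambda(n)=O(n^{-\alpha})$. For $0<\eps\le1$, apply Theorem~\ref{thm:upper} with $x=\frac12(\eps/(CG))^{1/(2q)}$, where $C\ge1$ is its constant. Condition~\eqref{eq:x} is met by some $m=O((\cQ/x)^{1/(2\alpha)})$. We obtain
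\begin{align}
\Nopt(L,\eps)&=O\big(L\cQ^{1/(2\alpha)}(G/\eps)^{1/(4\alpha)}\big),\label{eq:N1}\\
\Nopt(L,\eps)&=O\Big(C^q\big[L\cQ^{1/(2\alpha)}(G/\eps)^{1/(4\alpha q)}+L^{2q-3}\big]\ln(L/\eps)\Big),\label{eq:Nq}
\end{align}
the second uniformly in $q\ge2$. Note that $\bar Q=O(L^2)$ always.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The first bound is Eq.~\eqref{eq:N1} with $\alpha=1/2$ and the pair $(1,\bar Q)$. For any fixed $\eta>0$ and $m=\lceil\eta L^2\rceil$, we have $\bar QP(m)/m\to0$. Theorem~\ref{thm:upper}(a) then gives $\Nopt(L,\eps)\le4mL$ for large $L$, which proves the bound $o(L^3)$. The bound for bounded $Q$ is Eq.~\eqref{eq:Nq} with $q=2$, $\alpha=1/2$ and the pair $(L,Q)$.

For the lower bound, take $m=\lfloor\eta L^2/\ln^4L\rfloor$ and
\begin{equation}\label{eq:R}
R=\lfloor\log_2((m-n_s)L)\rfloor-1=O(\ln L).
\end{equation}
For a small fixed $\eta$ and large $L$, we have $T(m)\ge\ln L/(2\sqrt\eta)\ge16R$. Theorem~\ref{thm:lower}(a) gives $\Nopt(L,1/4)=\Omega(mL/\ln^2L)$.
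\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here $T(m)=\Theta(L^{1-\beta}m^{-\alpha})$ and $P(m)/m=\Theta(m^{-2\alpha})$.

(i) For $\beta<1/2$ we have $\bar Q=\Theta(L^{2-2\beta})$, and Eq.~\eqref{eq:N1} gives the upper bound. For the lower bound, take $m=\lfloor\eta(L^{1-\beta}/\ln L)^{1/\alpha}\rfloor$ and $R$ as in Eq.~\eqref{eq:R}. For a small fixed $\eta$ we have $T(m)\ge16R$, so Theorem~\ref{thm:lower}(a) again gives $\Omega(mL/\ln^2L)$.

(ii) Since $\delta>0$, we have $\nu>1$ and $d\ge4$. Use the pair $(1,\bar Q)$ if $\beta\le1/2$ and the pair $(L,Q)$ otherwise. In both cases $\cQ=L^{2-2\beta+o(1)}$. Apply Theorem~\ref{thm:upper}(b) with
\[
q=d/2,\qquad m=\lfloor L^{\nu-1}/\ln^2L\rfloor,\qquad x=16\cQ P(m)/m=L^{-2\delta+o(1)}.
\]
Because $d-3<\nu$, it uses at most $L^\nu$ nodes for large $L$. The error is at most $CGx^d$.

For the lower bound, choose a power of two $R$ with $R^{d-1}=\Theta(L^\nu\ln^2L)$. Because $\nu<d-1$, we have $dR\le L$ for large $L$. Theorem~\ref{thm:lower}(b) applies with $m=L^{\nu-1+o(1)}$ and $t=T(m)=L^{-\delta+o(1)}$. It shows that more than $L^\nu$ nodes are needed for an error $L^{-2d\delta-\nu/(d-1)+o(1)}$. This exceeds $L^{-2d\delta-1}$ for large $L$.

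(iii) Put $s_*=\sqrt{s/(2\alpha)}$ and $q=\lceil s_*/2\rceil$. Both $s/(4\alpha q)$ and $2q-3$ are at most $s_*$. All other factors in Eq.~\eqref{eq:Nq} are $L^{o(s_*)}$, which proves the upper bound.

For the lower bound, fix $0<\eta<1$ and take an even $d=(1-\eta+o(1))s_*$. Let $R$ be the largest power of two with $dR\le L$. Since $d=L^{o(1)}$, we have $R=L^{1-o(1)}$. Also $18d\,2^dR^{d-1}\log_2R\le36L^d$. For large $L$, Theorem~\ref{thm:lower}(b) therefore applies with $m=L^d$ and $t=T(m)=L^{-\alpha d+O(1)}$. Its error threshold is $L^{-(2\alpha+o(1))d^2}\ge L^{-s}$. Hence $\Nopt(L,L^{-s})\ge L^{(1-o(1))d}$. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
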